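# How Good a Compass Does FastSLAM 2.0 Need? A Sharp Stability Threshold for Large Regular Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

In [11], Montemerlo et al. stated a convergence theorem for FastSLAM 2.0 in a linear model that amounts to giving the robot a perfect compass. This paper asks how much compass noise the algorithm tolerates. We study a robot that repeatedly drives a large regular loop of $N$ landmarks and sights one landmark ahead of it per step. Every $L$-th landmark is known in advance.

For the linearized problem we find an explicit critical compass variance. At or below it, a single particle converges almost surely. Above it, and in particular without a compass, the map error grows like a power of the number of laps if $L$ is large. This happens almost surely with one particle, and with probability tending to one with up to $N^c$ particles, for some $c>0$. In the nonlinear algorithm, the same instability turns arbitrarily small noise into map errors of fixed size.

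## 1 Introduction

In simultaneous localization and mapping (SLAM), a robot locates itself with the same map that it is trying to estimate. Errors can therefore pass from the map to the pose and back. A basic requirement for a SLAM algorithm is that this feedback be stable, so that driving a route again improves the map.

For linear problems, the Kalman filter meets this requirement [4]. Much subsequent work has examined uncertain heading, which the linear model leaves out. Heading errors can make the extended Kalman filter (EKF) overconfident [5; 6], and this has led to filters that respect the symmetries of the problem [2]. Covariance bounds are also available for EKF mapping without a compass [12]. All of these filters maintain correlations between the robot and the landmarks, whose importance was shown experimentally in [3].

FastSLAM [10] replaces these correlations by sampled paths, and FastSLAM 2.0 [11] draws each pose with the help of the current measurement. The theorem in [11] asserts that, in linear SLAM with one known landmark, a single particle converges in expectation, even on a large loop. Its authors interpret the linear model as a robot with a noise-free compass. Simulations have since shown that FastSLAM becomes overconfident as its particles lose diversity [1], and convergence has been studied for other particle methods that treat the map as a parameter [7]. We know of no result on whether the compass in [11] is needed.

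This paper shows that it is needed, and determines how good it must be on large regular loops with a forward-looking sensor. When a small fixed fraction of evenly spaced landmarks is known, one quadratic equation separates convergence from divergence in the linearized problem. Without a compass, the filter is on the divergent side for all values of the other noise variances in our model. This failure differs from overconfidence, because the errors themselves grow. Nor is it caused by linearization error or wrong data association, since our linearized problem has neither.

Our analysis borrows two ideas from control theory. Ljung [8] related the convergence of recursive identification schemes to the positive realness of a transfer function; counterexamples to their convergence appear in [9]. In vehicle platoons, following only one's predecessor amplifies disturbances along the string [13]. We find a related mechanism in FastSLAM 2.0, with the landmarks forming the string.

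## 2 SLAM on a Loop

Let $\mathrm{Rot}(\phi)$ denote planar rotation by $\phi$, and put $\kappa=2\pi/N$. The robot drives around a regular $N$-gon of side $\ell$. Its true heading and position are

$$\phi_t=t\kappa,\qquad x_t=x_{t-1}+\mathrm{Rot}(\phi_{t-1})(\ell,0)^T .$$

At time $t$ it sights landmark $t \bmod N$, which lies at range $\rho$ and bearing $\psi$. Data associations are known. Lap $j$ consists of the times $(j-1)N<t\le jN$. Throughout, we assume

$$0<\ell\cos\psi\le 2\rho. \tag{1}$$

Thus the landmark is ahead of the robot, and the steps are not too long. This ensures that the linearized filter can localize in a known map (Lemma 1).

All readings have independent centered Gaussian errors, with variances equal to $\sigma^2$ times the following constants:

| Reading | Variance$/\sigma^2$ |
|---|---|
| odometry, each displacement coordinate | $p>0$ |
| odometry, turning angle | $q>0$ |
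| range | $r_1>0$ |
| bearing multiplied by $\rho$ | $r_2>0$ |
| compass | $k\in[0,\infty]$ |

The value $k=\infty$ means that there is no compass.

Every $L$-th landmark is known exactly, where $L\ge2$ divides $N$. We write $L=\infty$ if none is known. When $N$ grows, $L$ and the constants above stay fixed.

## 3 FastSLAM 2.0 with a Compass

### 3.1 Sampling The Pose

Each of the $M$ particles predicts its pose from the odometry and conditions the prediction on the compass. This moves the predicted heading a fraction $1-\mu$ of the way to the compass reading, where $\mu=k/(q+k)$ and $\mu=1$ for $k=\infty$. The prediction covariance is then $\sigma^2P$ and the measurement covariance is $\sigma^2R$, with

$$P=\mathrm{diag}(p,p,\mu q),\qquad R=\mathrm{diag}(r_1,r_2).$$

The new pose is drawn from the proposal in Eqs. (13)–(15) of [11].

### 3.2 Updating The Observed Landmark Estimate

The sighted landmark receives an EKF update, of which there are two versions. Eq. (17) of [11] evaluates the residual at the *predicted* pose. Eq. (7) of [11] and the textbook [14] use the *sampled* pose. All our theorems hold for both.

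Initially, known landmarks have zero covariance. The others have the covariance of one sighting, which is $\sigma^2R$ in axes along and across the line of sight. The initial errors of the poses and unknown landmarks are $\sigma$ times arbitrary fixed vectors. They may differ between particles, or all be zero.

### 3.3 The Importance Weights

We make no assumption about the weights or the resampling scheme. We use only that resampling copies particles, so that every particle has a *line of descent*. A line is specified by an initial particle and by one of the $M$ sampling noises at each step. Our bounds hold for all such choices simultaneously.

### 3.4 The Linearized Problem

We divide all errors by $\sigma$ and let $\sigma\to0$. Position errors are written along and across the true line of sight. Let $e_t\in\mathbb R^3$ be the pose error and $\beta_t\in\mathbb R^2$ the error of the landmark about to be sighted. Differentiating the motion and measurement models gives

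$$F=\begin{pmatrix}\mathrm{Rot}(-\kappa)&0\\0&1\end{pmatrix}\begin{pmatrix}1&0&\ell\sin\psi\\0&1&\ell\cos\psi\\0&0&\mu\end{pmatrix},\qquad G=\begin{pmatrix}1&0&0\\0&1&\rho\end{pmatrix}.$$

Along a line of descent,

$$e_t^-=Fe_{t-1}+\delta_t,\qquad \nu_t=\beta_t-Ge_t^--\varepsilon_t,\qquad e_t=e_t^-+K_t\nu_t+\Sigma_t^{1/2}\zeta_t. \tag{2}$$

Here $\delta_t\sim\mathcal N(0,P)$ and $\varepsilon_t\sim\mathcal N(0,R)$, while $\zeta_t$ is one of $M$ independent standard Gaussian vectors. In lap $j$,

$$K_t=PG^T(GPG^T+Q_t)^{-1},\qquad \Sigma_t=(I-K_tG)P,$$

with $Q_t=R$ at known landmarks and $Q_t=(1+1/j)R$ at the others. The error of an unknown landmark becomes

$$\beta_t-\frac{\nu_t}{j+1}\quad\text{(predicted)},\qquad \beta_t-\frac{\beta_t-Ge_t-\varepsilon_t}{j+1}\quad\text{(sampled)}. \tag{3}$$

For $k=0$ this is an instance of the linear SLAM problem of [11].

## 4 Convergence and Divergence

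Let $B_j$ collect a particle's landmark errors at the start of lap $j$, and let $|\cdot|$ be the maximum norm. Define $k^*$ as the unique positive solution of

$$\ell\rho\cos\psi\cdot k\,(q+2k)\;=\;q\,(p+2r_2+2\rho^2k). \tag{4}$$

Our main result identifies $k^*$ as the critical compass variance. All proofs are in the appendix.

**Theorem 1.** *Consider the linearized problem.*

*(a) Let $k\le k^*$ and $L<\infty$. For all large $N$, a single particle converges almost surely to the correct map. For any $M$, the expected largest map error stays bounded.*

*(b) Let $k>k^*$, and let $L$ be sufficiently large or infinite. There is $\gamma>0$ with the following property. For each $\eta>0$ there is $c>0$ such that, for all large $N$, the event*

$$j^{\gamma-\eta}\le|B_j|\le j^{\gamma+\eta}\quad\text{for all particles and all large } j$$

*has*

- *probability one if $M=1$;*
- *positive probability for every $M$;*
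- *probability tending to one as $N\to\infty$, uniformly over $M\le N^c$ and over the initial errors.*

The data are not at fault. If two landmarks are known, dead reckoning through one lap and aligning the result with them gives an unbiased linearized map. The average of $j$ such maps has error of order $j^{-1/2}$, with no compass at all.

Informally, the instability arises as follows. Suppose the estimated landmarks form a long sideways bulge. While climbing the bulge, the particle absorbs its slope into the heading estimate, and so it overshoots at the crest. The landmarks there are then updated from a pose that is too far out, and the bulge grows. A compass removes the false heading, and (4) says when it does so quickly enough.

The same threshold governs the original algorithm at small noise.

**Theorem 2.** *Consider the nonlinear algorithm with $N$ large, and let $\sigma\to0$ with $N$ and $M$ fixed.*

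*(a) In the setting of Theorem 1(a), fix $A>0$. With probability tending to one, all landmark errors stay below $\sigma\log^2(1/\sigma)$ for $\sigma^{-A}$ laps.*

*(b) In the setting of Theorem 1(b), there is $\Delta_0>0$, independent of $\sigma$, with the following property. Consider the event that every line of descent has a landmark error of at least $\Delta_0$ within $\sigma^{-2/\gamma}$ laps. The lower limit of its probability satisfies the three conclusions of Theorem 1(b).*

The known landmarks in Theorem 1(a) cannot simply be dropped. Without them, a slower instability persists below $k^*$.

**Theorem 3.** *In the linearized problem, let $L=\infty$, $M=1$, $\sin\psi\ne0$ and $k>0$. There is $c>0$ such that, for all large $N$, almost surely $|B_j|\ge j^{c/N}$ for all large $j$.*

For $L=\infty$, the lower bounds in Theorems 1 and 3 still hold after subtracting the best infinitesimal rigid motion from $B_j$. It is the shape of the map that diverges.

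## 5 An Example

Take $\psi=0$ and $\ell=\rho=p=q=r_1=r_2=1$. Then (4) gives $k^*=3/2$. The table shows the behavior of one particle in the linearized problem on large loops. The last two exponents are the limits as $N\to\infty$, calculated from (8) below.

| Compass | Known landmarks | Update | Map error |
|---|---|---|---|
| $k\le3/2$ | every $L$-th | either | tends to zero |
| $k>3/2$ | every $L$-th, $L$ large | either | grows like a power of $j$ |
| none | none | predicted | exponent $(\sqrt7-2)/2\approx0.32$ |
| none | none | sampled | exponent $(\sqrt7-2)/6\approx0.11$ |

## 6 Discussion

This paper shows that the compass in the linear model of [11] is a substantive assumption. On the loops studied here, removing it makes the correct map unstable for a single particle. In the linearized problem, avoiding divergence with fixed positive probability then takes more than $N^c$ particles, however they are resampled.

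The proof also gives a remedy when some compass is available. Theorem 1(a) uses the variances only through the filter's gains. It therefore remains true if the filter *assumes* a value $k\le k^*$ while the actual compass variance is any finite number. A filter that overtrusts a poor compass can converge where the correctly tuned filter diverges.

Our results concern regular loops with one sighting of each landmark per lap. They do not cover irregular routes or several landmarks in view, and we do not determine the best exponent $c$. Theorem 2 shows that nonlinear errors reach a fixed size, but does not describe what happens afterwards.

## Appendix

Matrix norms are induced by the maximum norm. The positive constants $C,c$ may change from line to line. A matrix is *stable* if its spectral radius is below one. Put

$$D=p+\mu q\rho^2+r_2,\quad a_1=\frac p{p+r_1},\quad a=\frac{p+\mu q\rho^2}D,\quad b=\frac{\mu q\rho\,(\ell\cos\psi-(1-\mu)\rho)}D .$$

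The gain for $Q_t=R$ is

$$K=\begin{pmatrix}a_1&0\\0&p/D\\0&\mu q\rho/D\end{pmatrix}.$$

Let $T=(I-KG)F$. Let $W=I$ for the predicted update and $W=I-GK$ for the sampled update. In both cases $W=\mathrm{diag}(w_1,w)$ with positive entries.

We first treat $\kappa$ as a free parameter and set it to zero. Freeze the map, remove the noise, and use the gain $K$ in (2). The second coordinate of $\nu_t$ then does not depend on the first coordinates of the map errors.

Let $y_t$ be the second coordinate of $Ge_t^-$, and let $v_t$ be the heading error multiplied by $\ell\cos\psi-(1-\mu)\rho$. The second coordinates of $\beta_t$ and $\nu_t$ obey

$$\nu_t=\beta_t-y_t,\qquad v_t=\mu v_{t-1}+b\nu_t,\qquad y_{t+1}=y_t+a\nu_t+v_t. \tag{5}$$

For sequences proportional to $z^t$ this gives $\nu=\beta/Z(z)$, where

$$Z(z)=1+\frac a{z-1}+\frac{bz}{(z-1)(z-\mu)}=\frac{\chi(z)}{(z-1)(z-\mu)},$$

$$\chi(z)=z^2-(1+\mu-a-b)z+\mu(1-a).$$

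The corresponding function for the first coordinates is $Z_1(z)=1+a_1/(z-1)$.

**Lemma 1.** *At $\kappa=0$, the matrix $T$ is stable for all $r_1,r_2>0$. For $|z|=1$ and $z\ne1$ we have $\mathrm{Re}\,Z_1(z)>0$. If $k\le k^*$, then $\mathrm{Re}\,Z(z)>0$ at all these points. If $k>k^*$, then $b>0$, and $\mathrm{Re}\,Z(z)<0$ at those near $1$.*

**Proof.** The characteristic polynomial of $T$ is $(z-1+a_1)\chi(z)$. We have $0\le\chi(0)<1$, and by (1),

$$D\chi(1)=p(1-\mu)+\mu q\rho\ell\cos\psi>0,$$

$$D\chi(-1)=(p+2r_2)(1+\mu)+\mu q\rho(2\rho-\ell\cos\psi)>0.$$

Hence both roots of $\chi$ lie in the open unit disc.

On the unit circle, $\mathrm{Re}\,(z-1)^{-1}=-\frac12$, so $\mathrm{Re}\,Z_1=1-a_1/2$. Moreover,

$$\frac z{(z-1)(z-\mu)}=\frac{(\bar z-1)(1-\mu z)}{|z-1|^2|z-\mu|^2},$$

and the numerator on the right has real part $-(1+\mu)|z-1|^2/2$. Therefore

$$2\,\mathrm{Re}\,Z(z)=2-a-\frac{b(1+\mu)}{|z-\mu|^2}. \tag{6}$$

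This is positive for all $z\neq1$ if $b(1+\mu)\le(2-a)(1-\mu)^2$, and negative near $1$ otherwise. For $k=\infty$ the inequality fails. For finite $k$, multiplying it by $D(q+k)^2/q$ and simplifying turns it into (4) with "$\le$" in place of equality. That is the condition $k\le k^*$. *qed.*

For small $\kappa$, a bounded frozen map $\beta$ on $\mathbb Z$ thus determines a unique bounded pose sequence $\bar e_t(\beta)=\sum_{i\ge0}T^iK\beta_{t-i}$. For maps that vanish at the known landmarks, define

$$(H\beta)_t=W\big(\beta_t-GF\bar e_{t-1}(\beta)\big)\qquad\text{at unknown landmarks } t. \tag{7}$$

Group the landmarks into *cells* of $L$ consecutive landmarks, or single landmarks if $L=\infty$. Then $H$ is a block convolution with exponentially decaying kernel. On sequences that gain a factor $e^{i\omega}$ per cell, it acts as a matrix $H_\kappa(\omega)$, its *symbol*, which is smooth in $(\kappa,\omega)$. On the loop, $H$ is the restriction of this operator to $N$-periodic sequences. Define

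$$\gamma=\max\{\mathrm{Re}\,\lambda:\ \lambda\text{ is an eigenvalue of }-H_0(\omega)\text{ for some }\omega\}.$$

**Lemma 2.** *If $k\le k^*$, then $\gamma<0$ for $L<\infty$ and $\gamma=0$ for $L=\infty$. If $k>k^*$, then $\gamma>0$ for $L=\infty$ and for all large finite $L$.*

**Proof.** The matrix $H_0(\omega)$ is block triangular with respect to first and second coordinates. For $L=\infty$ its eigenvalues are $w_1/Z_1(e^{i\omega})$ and $w/Z(e^{i\omega})$. Both vanish at $\omega=0$, and Lemma 1 settles this case.

Let $L<\infty$ and $k\le k^*$. The sequences $z^t$ with $z^L=e^{i\omega}$ form an orthogonal basis over a cell. Expand a vector $\beta$ belonging to one diagonal block in this basis. Lemma 1 gives $\mathrm{Re}\langle\beta,H_0(\omega)\beta\rangle>0$ unless $\beta$ is constant. A constant that vanishes at the known landmarks is zero. So all eigenvalues have positive real part, and compactness in $\omega$ gives $\gamma<0$.

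Now let $L<\infty$ and $k>k^*$. We seek a solution of (5) with $\nu_t=-sy_t$ at unknown landmarks and $\nu_t=-y_t$ at known ones. The state $(y_t,v_{t-1})$ then advances by $\Phi(s)$ or $\Phi(1)$ respectively, where

$$\Phi(s)=\begin{pmatrix}1-s(a+b)&\mu\\-sb&\mu\end{pmatrix}.$$

By Lemma 1, there is a nonempty open set of $z$ with $|z|>1$ and $\mathrm{Re}\,Z(z)<0$. For such $z$, the number $s=1/(1-Z(z))$ lies in the disc

$$\mathcal D=\{\mathrm{Re}(1/s)>1\}=\{|s-\tfrac12|<\tfrac12\},$$

and $z$ is an eigenvalue of $\Phi(s)$. The other eigenvalue lies inside the unit circle, because $|\det\Phi(s)|=\mu|1-sa|<1$. Since $\Phi(1)=\Phi(s)+(1-s)\Phi'(s)$, the derivative formula for a simple eigenvalue gives, as $L\to\infty$,

$$\mathrm{tr}\big(\Phi(s)^{L-1}\Phi(1)\big)=\varphi(z)z^{L-1}+o(1),\qquad \varphi=z+(1-s)\frac{dz}{ds}=z+\frac{Z(Z-1)}{Z'}.$$

The rational function $\varphi$ is not identically zero. Indeed, $\chi(0)$, $\chi(1)$ and $\chi(\mu)=b\mu$ are nonzero, so a root $z_0$ of $\chi$ is a zero of $Z$, and $\varphi(z_0)=z_0\ne0$. Choose $z$ with $\varphi(z)\neq0$. Then $\Phi(s)^{L-1}\Phi(1)$ has spectral radius above one for all large $L$.

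At $s=1$ this product is stable. Hence at some $\tilde s\in\mathcal D$ on the segment from $s$ to $1$, it has an eigenvalue $e^{i\omega}$. We obtain a nonzero bounded solution of (5) on $\mathbb Z$, with $\beta_t=(1-\tilde s)y_t$ at unknown landmarks and $\beta_t=0$ at known ones. Stability of $\Phi(1)$ implies that $\beta\ne0$ and that this is the bounded solution used in (7). At unknown landmarks, $-w\nu_t=\lambda\beta_t$ with $\lambda=w/(1/\tilde s-1)$, and $\mathrm{Re}\,\lambda>0$. *qed.*

For $k=L=\infty$, put $u=-\mathrm{Re}\,Z$. On the unit circle, $|Z|^2=u^2+a^2(u+1-a/2-b/4)/b$. Maximizing $wu/|Z|^2$ over $u>0$ gives

$$\gamma=\frac{wb}{a\big(a+\sqrt{b(4-2a-b)}\big)}. \tag{8}$$

We now return to the loop. Let $\xi_j$ collect all noise variables of lap $j$ along a line of descent. Let $\bar\xi_j$ be the maximum of $|\xi_j|$ over all lines. For fixed $N$ and $M$, almost surely $\bar\xi_j=O(\sqrt{\log j})$ as $j\to\infty$. Finally, put $d_j=e_{(j-1)N}-\bar e_0(B_j)$.

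**Lemma 3.** *Fix $\Gamma>\gamma$ and let $N$ be large. Then*

$$B_{j+1}=B_j-\frac{HB_j+O\big(|d_j|+|B_j|/j+|\xi_j|\big)}{j+1},\qquad |d_{j+1}|\le\tfrac12|d_j|+O\big(|B_j|/j+|\xi_j|\big), \tag{9}$$

*where $\frac12$ is replaced by $C$ in a bounded number of initial laps. If there is no noise from lap $i$ on, then for $j\ge i$ and $X=|B_i|+|d_i|/i$,*

$$|B_j|\le C(j/i)^\Gamma X,\qquad |d_j|\le C2^{i-j}|d_i|+Cj^{-1}(j/i)^\Gamma X. \tag{10}$$

*The constants are independent of $N$ if $L$ is sufficiently large or infinite.*

**Proof.** In lap $j$, the difference $f_t=e_t-\bar e_t(B_j)$ satisfies

$$f_t=T_tf_{t-1}+O(|B_j|/j+|\xi_j|),\qquad T_t=(I-K_tG)F,$$

because $K_t-K=O(1/j)$. By Lemma 1, for small $\kappa$ all $T_t$ lie in a compact set of stable matrices. Their powers therefore decay exponentially, with uniform constants. Within a lap, $T_t$ is the same at all unknown landmarks. So for large or infinite $L$, products of consecutive $T_t$ also decay uniformly. For other $L$ we allow constants to depend on $N$, and use that the product over a lap is $T^N+O(1/j)$.

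Substitution in (3) gives the first part of (9). The second follows from $d_{j+1}=f_{jN}-\bar e_0(B_{j+1}-B_j)$.

Next, suppose a symbol and its first two $\omega$-derivatives are bounded by $S$. Its Fourier coefficients are then at most $CS/(1+x^2)$. The corresponding matrix on the loop is obtained by periodizing them, so

$$\text{its entries at cyclic cell distance } x \text{ are at most } CS/(1+x^2). \tag{11}$$

Apply this to

$$e^{-\tau H_\kappa(\omega)}=\frac1{2\pi i}\oint e^{\tau\lambda}(\lambda+H_\kappa(\omega))^{-1}d\lambda,$$

using one contour in $\mathrm{Re}\,\lambda<\Gamma$ for all $\omega$ and all small $\kappa$. We get $\|e^{-\tau H}\|\le Ce^{\Gamma\tau}$ for $\tau\ge0$.

Without noise, (9) gives

$$|B_{j+1}-e^{-H\log(1+1/j)}B_j|\le C\big(|d_j|/j+|B_j|/j^2\big). \tag{12}$$

Put $U_j=\max_{i\le l\le j}(l/i)^{-\Gamma}|B_l|$. Iterating the second part of (9) gives

$$|d_j|\le C2^{i-j}|d_i|+Cj^{-1}(j/i)^\Gamma U_j.$$

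Variation of constants in (12) now yields $U_j\le CX+C\sum_{i\le l<j}U_l/l^2$. Gronwall's inequality gives $U_j\le CX$. *qed.*

**Lemma 4.** *Let $\gamma_1>0$ and $\gamma<\Gamma<\gamma_1+1$. Suppose matrices $V(\tau)$, $\tau\ge0$, satisfy*

$$V(\tau+\tau')e^{-\tau'H}=V(\tau),\qquad\|V(\tau)\|\le Ce^{-\gamma_1\tau}.$$

*Then almost surely $V(\log j)B_j$ converges, uniformly over lines of descent, to*

$$Y=\Lambda_0(B_1,d_1)+\sum_{j\ge1}\Lambda_j\xi_j.$$

*The $\Lambda_j$ are deterministic linear maps, with $\|\Lambda_j\|\le Cj^{-1-\gamma_1}$ for $j\geq1$. If there is no noise from lap $i$ on, then*

$$|Y-V(\log i)B_i|\le Ci^{-1-\gamma_1}(|B_i|+|d_i|). \tag{13}$$

**Proof.** Without noise, the $j$-th increment of $V(\log j)B_j$ is at most $Cj^{-\gamma_1}$ times the right side of (12). Summing with (10) proves convergence and (13), and the same bound holds for all partial sums.

The noise of lap $j$ alone produces $|B_{j+1}|\le C|\xi_j|/j$ and $|d_{j+1}|\le C|\xi_j|$. It therefore contributes at most $Cj^{-1-\gamma_1}|\xi_j|$ to every later term. Since $\sum_jj^{-1-\gamma_1}\bar\xi_j<\infty$, linearity and dominated convergence finish the proof. *qed.*

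**Proof of Theorem 1(a).** By Lemma 2 we may choose $\max(\gamma,-\frac12)<\Gamma<0$. By Lemma 3, the initial errors contribute $O(j^\Gamma)$ to $B_j$, and $\xi_i$ enters with a coefficient of norm at most $C(j/i)^\Gamma/i$.

For $M=1$ the $\xi_i$ are independent centered Gaussians. Thus $B_j$ is Gaussian, with mean and standard deviations $O(j^\Gamma)$, and the Borel–Cantelli lemma gives $B_j\to0$. For general $M$, bound $|\xi_i|$ by $\bar\xi_i$ and use $\sum_{i<j}(j/i)^\Gamma/i\le C$. *qed.*

**Proof of Theorem 1(b).** Take $L$ large enough for Lemmas 2 and 3. We may assume $\eta<\min(\gamma,1)/2$. Put $\gamma_1=\gamma-\eta/2$ and $\Gamma=\gamma+\eta/2$.

*Step 1: isolating the growing modes.* Choose $\omega_0$ and an eigenvalue $\lambda_0$ of $-H_0(\omega_0)$ with real part $\gamma$. Take a circle around $\lambda_0$, of radius below $\eta/2$, that separates it from the other eigenvalues. For $(\kappa,\omega)$ near $(0,\omega_0)$, no eigenvalue lies on this circle. Let $h$ be a smooth function supported on such $\omega$, with $h(\omega_0)=1$. Define $V(\tau)$ by the symbol

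$$\frac{h(\omega)}{2\pi i}\oint e^{-\tau\lambda}(\lambda+H_\kappa(\omega))^{-1}d\lambda .$$

By (11), Lemma 4 applies with constants independent of $N$.

Let $\mathcal E$ be the event that the infimum of $|Y|$ over all lines is positive. On $\mathcal E$, uniform convergence bounds $j^{-\gamma_1}|B_j|$ away from zero for all lines and all large $j$. Lemma 3 gives $|B_j|=O(j^\Gamma)$ almost surely, uniformly over lines. It remains to estimate $\Pr(\mathcal E)$.

If $L=\infty$, then $\omega_0\ne0$, and we let $h$ vanish near $0$. Infinitesimal rigid motions have frequencies $0$ and $\pm\kappa$ in our coordinates. So $V$ annihilates them, and the lower bound holds modulo these motions.

*Step 2: many measurements influence $Y$ almost separately.* Fix a large $i$, and then let $N$ be large. Start lap $i-1$ with zero errors. Let the only noise be measurement noise $u$ in that lap, at unknown landmarks in the first half of the loop.

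In (2), this noise acts as a map error $-u$. Both $\bar e_0(u)$ and the pose error at the end of the lap are $O(e^{-cN}|u|)$. Hence, as in Lemma 3,

$$B_i=Hu/i+O(|u|/i^2),\qquad d_i=O(|u|/i).$$

By (13),

$$\Lambda_{i-1}u=i^{-1}V(\log i)Hu+O(i^{-2-\gamma_1}|u|). \tag{14}$$

On the infinite line with $\kappa=0$, the operator $V(0)H$ is nonzero and equals $V(\tau)He^{-\tau H}$. By (11), some entry $c_0$ of $i^{-1}V(\log i)H$ therefore has $|c_0|\ge ci^{-1-\Gamma}$. Since $\Gamma-\gamma_1<1$, we can fix $i$ so that the error in (14) is at most $|c_0||u|/6$. For large $N$, the corresponding entry on the loop differs from $c_0$ by at most $|c_0|/6$.

Translate this entry by multiples of $n_0$ cells, keeping its column in the first half of the loop. Call the noise variables in these columns *seeds*, and match each seed with the coordinate of $Y$ in its row. By (11), a large fixed $n_0$ makes the off-diagonal row sums at most $|c_0|/6$. We thus have at least $cN$ independent, identically distributed Gaussian seeds. They enter their matched coordinates through a matrix

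$$c_0I+E,\qquad\|E\|\le|c_0|/2, \tag{15}$$

where $c_0\neq0$ does not depend on $N$.

*Step 3: resampling cannot cancel all seeds.* For $M=1$, condition on everything except one seed. Then $Y$ is a nonconstant affine function of that seed, so $\Pr(\mathcal E)=1$.

For general $M$, let $\bar\zeta_t$ be the largest absolute value among the $3M$ sampling variables at time $t$. Along any line, the sampling noise contributes to coordinate $x$ of $Y$ at most

$$S_x=\sum_t\lambda_{x,t}\bar\zeta_t,$$

where the $\lambda_{x,t}\ge0$ are deterministic and $\sum_t\lambda_{x,t}\le C$. These bounds are almost surely finite and independent of the seeds. Given all other noise, one sufficiently large seed forces $|Y|>1$ on every line. Hence $\Pr(\mathcal E)>0$.

For the last claim, put $A=c_1\sqrt{\log N}$. Choose $c_1$ so small that, for large $N$, a seed lies in any given interval of length $4(A+1)/|c_0|$ with probability at most $1-N^{-1/2}$. The Gaussian tail bound gives

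$$\Pr\big(\bar\zeta_t>\sqrt{2\log 6M}+y\big)\le e^{-y^2/2}\qquad(y\ge0).$$

So $S_x\le C\sqrt{2\log6M}+S_x'$, where $S'_x\ge0$ has mean at most $C$. If $M\le N^c$ with $c$ small, the first term is at most $A/2$. Two applications of Markov's inequality show that, with probability $1-O(1/A)$, at least half of the matched coordinates satisfy $S_x\le A$. Call their seeds *good*. Which seeds are good depends only on the sampling variables.

Condition on everything except the good seeds, and fix an initial particle. Suppose some line from it has $|Y|\le1$. Then the part of $Y$ not due to sampling noise is at most $A+1$ in every coordinate matched with a good seed. By (15), two vectors of good seeds with this property differ by at most $4(A+1)/|c_0|$. All such vectors therefore lie in a cube of that side, whose probability is at most $(1-N^{-1/2})^{cN}$. Summing over the initial particles gives

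$$1-\Pr(\mathcal E)\le O(1/A)+Me^{-c\sqrt N}\to0 .$$

*qed.*

**Proof of Theorem 2.** We use the same standardized noise for all $\sigma$, and no longer divide errors by $\sigma$. Constants may depend on $N$. Fix a small $\Delta>0$. On a given line, call lap $j$ *regular* if $|B_i|+|d_i|\le\Delta$ and $\sigma\bar\xi_i\le\Delta$ for all $i\le j$.

During regular laps, all errors are $O(\Delta)$, and all Jacobians are within $O(\Delta)$ of their values at the truth. Each sighting adds $\sigma^{-2}(R^{-1}+O(\Delta))$ to an unknown landmark's inverse covariance. Its gain is therefore $(I+O(\Delta))/(j+1)$, and the pose gain is $K+O(\Delta+1/j)$. The Taylor remainders are $O(\Delta)$ times the errors and noise. The derivation of (9) thus gives, for regular $j\ge j_1$,

$$\begin{aligned}B_{j+1}&=B_j-\frac{HB_j+O\big(|d_j|+(\Delta+1/j)|B_j|+\sigma\bar\xi_j\big)}{j+1},\\ |d_{j+1}|&\le\tfrac12|d_j|+O\big((\Delta+1/j)|B_j|+\sigma\bar\xi_j\big).\end{aligned} \tag{16}$$

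We apply the standard cone argument for nonlinear instability. In case (a) let $\gamma'=0$. In case (b) choose $\gamma'\in(\gamma/2,\gamma_1)$ that is not the real part of an eigenvalue of $-H$. Split $B=B_++B_-$ according to whether the eigenvalues of $-H$ have real part above or below $\gamma'$. In suitable Euclidean norms on the two subspaces, the form $\mathcal Q(B)=\|B_+\|^2-\|B_-\|^2$ satisfies

$$-\nabla\mathcal Q(B)\cdot HB\ge2\gamma'\mathcal Q(B)+c|B|^2.$$

For small $\Delta$ and large $j_1$, (16) and Young's inequality give

$$\mathcal Q(B_{j+1})\ge(1+1/j)^{2\gamma'}\mathcal Q(B_j)+j^{-1}\big(c|B_j|^2-C_1|d_j|^2-C_1\sigma^2\bar\xi_j^2\big),$$

$$|d_{j+1}|^2\le\tfrac12|d_j|^2+C(\Delta+1/j)^2|B_j|^2+C\sigma^2\bar\xi_j^2 .$$

Put $\Psi_j=j^{-2\gamma'}\big(\mathcal Q(B_j)-2C_1|d_j|^2/j\big)$. After decreasing $\Delta$ and increasing $j_1$, we obtain

$$\Psi_{j+1}-\Psi_j\ge j^{-1-2\gamma'}\big(c|B_j|^2-C\sigma^2\bar\xi_j^2\big). \tag{17}$$

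In case (a), $B_+=0$ and $\Psi_{j_1}=O(\sigma^2)$. Summing (17) gives $|B_j|=O(\sigma\log(j+1))$ as long as the preceding laps are regular. The same bound for $d_j$ follows from (16). Almost surely, for small $\sigma$, induction shows that all laps up to $\sigma^{-A}$ are regular. This proves (a).

In case (b), (17) also holds in the linearized problem, with $\sigma=1$ and no regularity condition. On $\mathcal E$, its $\Psi_j$ tends to infinity uniformly over lines. Choose $j_2\ge j_1$ at which it exceeds $2+C\sum_jj^{-1-2\gamma'}\bar\xi_j^2$ on every line.

There are finitely many lines up to lap $j_2$. On each, the nonlinear errors divided by $\sigma$ converge to the linearized errors. For small $\sigma$, (17) therefore gives $\Psi_j\ge\sigma^2$ in all regular laps $j\ge j_2$. Since $\Psi_j\le C\Delta^2j^{-2\gamma'}$ in these laps, every line has a first irregular lap

$$j^*\le C\sigma^{-1/\gamma'}\le\sigma^{-2/\gamma}.$$

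As $\sigma\to0$, uniformly over lines, $j^*\to\infty$ and $\sigma\max_{i\le j^*}\bar\xi_i\to0$. Irregularity thus means $|B_{j^*}|+|d_{j^*}|>\Delta$. By (16), $|d_{j^*}|\le C\Delta^2+o(1)\le\Delta/2$, so $|B_{j^*}|\ge\Delta/2$. Take $\Delta_0=\Delta/2$. By Fatou's lemma, the lower limit in (b) is at least $\Pr(\mathcal E)$. *qed.*

**Proof of Theorem 3.** For $k>k^*$, apply Theorem 1(b). Otherwise $0<\mu<1$ and $\gamma=0$. We evaluate (7) at the frequency $\omega=2\kappa$.

Let $\alpha$, $\beta$ and $\nu$ be the amplitudes of the position error, map error and innovation. The heading error has amplitude $\mu q\rho\,\nu_2/(D(1-\mu e^{-i\omega}))$. Substituting it into (2) gives $\beta=\alpha+O(|\nu|)$ and

$$\big(I-e^{-i\omega}\mathrm{Rot}(-\kappa)\big)\alpha=(\Theta+O(\kappa))\nu,$$

where

$$\Theta=\begin{pmatrix}a_1&g\sin\psi\\0&p/D+g\cos\psi\end{pmatrix},\qquad g=\frac{\ell\mu q\rho}{D(1-\mu)}>0.$$

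With $J=\mathrm{Rot}(\pi/2)$, it follows that

$$H_\kappa(2\kappa)=\kappa\,W\Theta^{-1}(2iI+J)+O(\kappa^2).$$

The matrix $W\Theta^{-1}(2iI+J)$ has determinant $-3\det(W\Theta^{-1})<0$. The real parts of its two eigenvalues therefore have opposite signs or both vanish. Their sum is the upper right entry of $W\Theta^{-1}$, which is nonzero because $\sin\psi\ne0$. Hence, for large $N$, the matrix $-H_\kappa(2\kappa)$ has a simple eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\ge c/N$.

Let $\Pi$ be the projection onto this mode that commutes with $H$ and annihilates all other frequencies. Apply Lemma 4 with $V(\tau)=e^{-\lambda\tau}\Pi$, $\gamma_1=\mathrm{Re}\,\lambda$ and $\Gamma=\frac12$. By (13), the noise-free map $(B_j,d_j)\mapsto Y$ is nonzero for large $j$.

The noise of lap $j-1$ maps onto all values of $(B_j,d_j)$. Indeed, $\Sigma_t$ is invertible, so at each step $\varepsilon_t$ and $\zeta_t$ can prescribe both the landmark increment and the new pose. Thus $\Lambda_{j-1}\ne0$, and the Gaussian vector $Y$ is almost surely nonzero. It follows that $j^{-\gamma_1}|B_j|$ is eventually bounded away from zero. Since $\Pi$ annihilates the frequencies $0$ and $\pm\kappa$, this also holds modulo infinitesimal rigid motions. *qed.*
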